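\documentclass[3p,authoryear,times]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bx}{\bar{\xi}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\1}{\mathds{1}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\P}{\operatorname{P}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}
\title{Uniform concentration bounds for clustered rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}

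\begin{abstract}
Vapnik--Chervonenkis inequalities are established for positively associated rare events, with no assumption of mixing
or stationarity. The maximal deviation over a class of sets is controlled by the distribution of a single variable, the
total number of events. Bernstein's inequality for that number implies the optimal, logarithm-free bound for every VC
class, and its variance alone yields a bound with explicit constants.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Let $\xi$ be a finite random measure on a Borel set $\bA\subseteq\R^d$, recording where rare events occur. Let $\A$ be
a non-empty class of Borel subsets of $\bA$ whose Vapnik--Chervonenkis (VC) dimension is at most $V$, a positive
integer. We write
\[
  \lambda:=\E\xi,\qquad K:=\xi(\bA),\qquad k:=\E K\in(0,\infty),\qquad Z:=\sup_{A\in\A}|\xi(A)-\lambda(A)|,
\]
and call $K$ the \emph{total count}. Throughout, $C$ is an absolute constant whose value may change.

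Suppose first that $\xi$ consists of those points of an independent sample of size $n$ that fall in a region $\bA$ of
probability $p$, so that $k=np$. With probability at least $1-\delta$,
\begin{equation}
\label{eq:iid}
  Z\le C\big(\sqrt{kr}+r\big),\qquad r=V+\log(1/\delta);
\end{equation}
see \citet{Goix2015} and \citet[Theorem~A.1]{Clemencon2023}. At the price of a logarithm,
\citet[Corollary~4.4]{Lhaut2022} obtain small constants:
\begin{equation}
\label{eq:LSS}
  Z\le \tfrac23\log(1/\delta)+\sqrt{k}\Big(2\sqrt{\log(1/\delta)}+\sqrt{2\log2+2V\log(2k+1)}+1\Big).
\end{equation}
Their method is to condition on $K$. Given the total count, the points are independent, so that classical VC theory
reduces the problem to the concentration of $K$.

Extreme events, however, tend to come in clusters, and then the points are not independent given their number. Our
purpose is to show that the reduction to $K$ survives. We make the standing assumption that $\xi$ is
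\emph{associated} \citep{Esary1967}: for every finite Borel partition $B_1,\ldots,B_h$ of $\bA$ and all bounded,
coordinatewise non-decreasing functions $f,g$ of $(\xi(B_1),\ldots,\xi(B_h))$,
\begin{equation}
\label{eq:assoc}
  \E[fg]\ge\E[f]\E[g].
\end{equation}
The main example is the process of exceedances
\begin{equation}
\label{eq:exceed}
  \xi=\sum_{i=1}^n\1\{W_i>u\}\,\delta_{z_i},
\end{equation}
where $z_1,\ldots,z_n\in\bA$ are arbitrary times, locations or covariates. It is associated if $(W_1,\ldots,W_n)$ is
max-stable \citep{Marshall1983}, is Gaussian with non-negative correlations \citep{Pitt1982}, satisfies the lattice
condition of \citet{FKG1971}, or is a non-decreasing function of independent variables. Poisson cluster processes are
associated too \citep{Last2020}. Condition~\eqref{eq:assoc} fixes the sign of the dependence, but neither its strength
nor its range.

The main result is Theorem~\ref{thm:main}. In its simplest form, it says that
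\[
  \|Z\|_r\le \text{constant}\times\|K-k\|_r,\qquad r\ge V,
\]
provided that $\|K-k\|_q$ grows, for $q\ge r$, no faster than a power of $q$ smaller than one. The reverse inequality
is trivial when $\bA\in\A$. Thus, from order $V$ on, the supremum over the whole class has the same moments, up to a
constant, as the deviation on the single set $\bA$. Nothing is assumed about the mass of any proper subset of $\bA$. In
particular, if $K$ satisfies Bernstein's inequality with variance factor $bk$ and scale $b$, as a Poisson number of
clusters of size $b$ would, then \eqref{eq:iid} holds for $Z/b$ with $k$ replaced by the \emph{effective sample size}
$k/b$ (Section~\ref{sec:moments}). When only $\Var K$ is known, we obtain a counterpart of \eqref{eq:LSS} with
explicit constants (Section~\ref{sec:variance}). Section~\ref{sec:comparison} contains comparisons and examples, and
Appendix~\ref{app:relative} treats relative deviations.

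Earlier VC bounds for dependent data rest on quantitative control of the joint distribution: $\beta$-mixing in
\citet{Yu1994}, and conditions of Dobrushin type in \citet{Dagan2019} and \citet{Dobrushin2026}. These hypotheses
neither imply ours nor follow from them. Ergodicity gives uniform convergence, but no rate \citep{Adams2010}. Under
association, the closest result is the inequality of \citet{Newman1981}, which bounds the maximum of the partial sums
in terms of the variance of the last one. This is the case where $\A$ is totally ordered by inclusion. For rectangles
in a lattice, see \citet{Newman1982} and \citet{Bulinski2007}. Those arguments use the geometry of the index set, and we
know of no earlier bound under association for general VC classes.

Two limitations should be stated. The constant in Theorem~\ref{thm:main} is large, and we do not compute it. We also do
not know whether the logarithm in Theorem~\ref{thm:variance} can be removed when nothing but the variance of $K$ is
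controlled.

\begin{remark}[Reduction to a finite space]
\label{rem:finite}
We assume that $\A$ is countable, or that each of its indicators is a pointwise limit of a sequence from a fixed
countable subclass. By monotone convergence, it is then enough to treat finite classes. A finite class generates a
finite partition of $\bA$, and collapsing each cell to a point preserves $K$, $Z$, the VC dimension and association. In
all lemmas and proofs, $\bA$ is therefore finite and $\xi=(\xi_y)_{y\in\bA}$ is a random vector.
\end{remark}

\section{Inequalities for associated events}
\label{sec:tools}

Put $\bx:=\xi-\lambda$ and $M(q):=\|K-k\|_q$ for $q\ge1$. By truncation, \eqref{eq:assoc} extends to unbounded $f,g$
if they are non-negative, or if $f$, $g$ and $fg$ are integrable. It also holds for two non-increasing functions, so that
$-\bx$ is associated. The first lemma is a standard consequence of association.

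\begin{lemma}[Domination]
\label{lem:domination}
Let $f:[0,\infty)^{\bA}\to\R$ be such that both $f(w)$ and $\sum_yw_y-f(w)$ are non-decreasing in $w$. Then, for every
convex $\varphi:\R\to\R$,
\[
  \E\varphi\big(f(\xi)-\E f(\xi)\big)\le\E\varphi(K-k).
\]
In particular, $\|\bx(D)\|_q\le M(q)$ for all $D\subseteq\bA$ and $q\ge1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:domination}]
We have $0\le f(\xi)-f(0)\le K$. The variables $X=f(\xi)-\E f(\xi)$ and $Y=K-k-X$ are thus integrable, centred and
non-decreasing in $\xi$. If $\varphi$ is Lipschitz, with right derivative $\varphi'$, then
$\E\varphi(X+Y)\ge\E\varphi(X)+\E[\varphi'(X)Y]\ge\E\varphi(X)$. Every convex function is an increasing limit of
Lipschitz convex functions.
\end{proof}

For chaining, we need more: small sets must fluctuate much less than $\bA$. The next lemma constructs a notion of
smallness for which this is true. If a fluctuation of a given size is likely enough on each of $j$ disjoint sets, then
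by association it can occur on all of them at once, and this is visible in the moments of $K$. The way we make random
sets disjoint is borrowed from the rounding of fractional allocations \citep{Feige2009}.

\begin{lemma}[Replication trick]
\label{lem:replication}
For every $q\ge1$ and every integer $j\ge1$, there exists a probability measure $\pi$ on $\bA$ such that, for all
$D\subseteq\bA$,
\[
  \pi(D)\le\frac1{16j}\quad\Longrightarrow\quad\|\bx(D)\|_q\le\frac{4M(qj)}{j}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:replication}]
We may assume that $t:=M(qj)/j$ is finite. If $B_1,\ldots,B_j$ are disjoint with union $B$, then association, the
inequality between geometric and arithmetic means, and Lemma~\ref{lem:domination} give
\begin{equation}
\label{eq:product}
  \prod_{i=1}^j\E\big[\bx(B_i)_+^q\big]\le\E\Big[\prod_{i=1}^j\bx(B_i)_+^q\Big]
  \le\E\big[(\bx(B)_+/j)^{qj}\big]\le t^{qj}.
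\end{equation}

Let $\mathcal B$ be the family of sets $D$ with $\|\bx(D)_+\|_q>2t$. For $D\in\mathcal B$, define
\[
  g_D=\1\{\bx(D)>0\}\big(\bx(D)_+/\|\bx(D)_+\|_q\big)^{q-1},\qquad w_D(B)=\E[\bx(B)g_D].
\]
Since $g_D$ is non-decreasing in $\xi$, $w_D$ is a \emph{non-negative} measure. By H\"older's inequality,
$w_D(B)\le\|\bx(B)_+\|_q$, with equality for $B=D$.

Suppose that some probability distribution on $\mathcal B$ covers each point $y\in\bA$ with probability at most
$1/(8j)$. Draw $D_1,\ldots,D_{2j}$ independently from it and put $B_i=D_i\setminus\bigcup_{h\ne i}D_h$. Given $D_i$,
each of its points is removed with probability at most $1/4$. By Markov's inequality,
$w_{D_i}(B_i)\ge w_{D_i}(D_i)/2$ with probability at least $1/2$. For some outcome, this holds for at least $j$ indices.
The corresponding sets $B_i$ are disjoint and satisfy $\|\bx(B_i)_+\|_q>t$, contradicting~\eqref{eq:product}.

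By the minimax theorem, there is therefore a probability measure $\pi_+$ with $\pi_+(D)>1/(8j)$ for every
$D\in\mathcal B$ (any $\pi_+$ will do if $\mathcal B$ is empty). The same argument applied to $-\bx$ yields $\pi_-$.
Take $\pi=(\pi_++\pi_-)/2$. If $\pi(D)\le1/(16j)$, the positive and negative parts of $\bx(D)$ both have $L^q$-norm at
most $2t$.
\end{proof}

We say that $K$ satisfies \emph{Bernstein's condition} with parameters $v,b>0$ if
\begin{equation}
\label{eq:bernstein}
  \log\E\,\e^{\theta(K-k)}\le\frac{v\theta^2}{2(1-b|\theta|)},\qquad|\theta|<1/b.
\end{equation}
Binomial and Poisson variables satisfy it with $v=k$ and $b=1/3$. A centred variable obeying this bound exceeds
$\sqrt{2vt}+bt$ with probability at most $\e^{-t}$ \citep[Section~2.4]{Boucheron2013}. Hence \eqref{eq:bernstein}
implies, for an absolute constant $C_0\ge1$,
\begin{equation}
\label{eq:bernmom}
  M(q)\le C_0\big(\sqrt{vq}+bq\big),\qquad q\ge1.
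\end{equation}

Three facts from VC theory will be used. Let $\bS_\A(m)$ be the largest number of traces of $\A$ on a set of at most $m$
points. Sauer's lemma gives
\begin{equation}
\label{eq:sauer}
  \bS_\A(m)\le\binom{m+V}{V}\le\big(\e(1+m/V)\big)^V.
\end{equation}
If $\hat\pi_m$ is the empirical measure of $m$ independent points with law $\pi$, then for any class $\D$ and any $t>0$
\citep{Vapnik1971},
\begin{equation}
\label{eq:VC}
  \P\Big(\sup_{D\in\D}|\hat\pi_m(D)-\pi(D)|>t\Big)\le4\,\bS_\D(2m)\,\e^{-mt^2/8}.
\end{equation}
Finally, by \citet{Haussler1995}, for every probability measure $\pi$ and every $\varepsilon\in(0,1]$ there is a
subclass $\mathcal N\subseteq\A$ such that
\begin{equation}
\label{eq:haussler}
  |\mathcal N|\le\e(V+1)(2\e/\varepsilon)^V\le(30/\varepsilon)^V,\qquad
  \max_{A\in\A}\min_{A'\in\mathcal N}\pi(A\triangle A')\le\varepsilon .
\end{equation}

\section{Working with the moments of the total count}
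\label{sec:moments}

Only moments of $K$ up to a polylogarithmic order enter the main result. No exponential moment is required.

\begin{theorem}
\label{thm:main}
For every $\alpha\in(0,1)$ there is a constant $C_\alpha\ge1$ with the following property. Let $\xi$ be an associated
random measure and let $\A$ have VC dimension at most $V$. Let $r\ge V$ and $a>0$, and put $\ell=\log(\e+k/a)$. If
\begin{equation}
\label{eq:growth}
  \|K-k\|_{sr}\le a\,s^\alpha\qquad\text{for }1\le s\le C_\alpha\,\ell^{1/(1-\alpha)},
\end{equation}
then, with probability at least $1-\e^{-r}$,
\[
  \sup_{A\in\A}|\xi(A)-\lambda(A)|\le C_\alpha\,a .
\]
\end{theorem}

Lemma~\ref{lem:replication} allows us to chain along finite nets. What remains is a class of sets of very small expected
mass, whose cardinality is not controlled. For independent points, one would deal with it by symmetrization. Instead,
we describe a heavy set by a few of the points that it contains, as in sample compression \citep{Littlestone1986}, and
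replicate once more.

\begin{lemma}[Small sets]
\label{lem:small}
Let $\D$ be a non-empty class of sets of the form $A\setminus A'$ with $A,A'\in\A$, and let $m=1000V$. Let $q,r\ge1$,
$a>0$ and the integer $j\ge1$ be such that
\begin{enumerate}
\item[(i)] $\lambda(D)\le a/j$ for every $D\in\D$;
\item[(ii)] $\|\bx(U)\|_r\le a$ for every $U\subseteq\bA$ with $\lambda(U)\le a$;
\item[(iii)] $M(qj)\le aj$.
\end{enumerate}
Then, for every $c\ge6$,
\[
  \P\Big(\max_{D\in\D}\xi(D)\ge4ca\Big)\le(c-1)^{-r}+4\big(\|K\|_{2mj}/a\big)^m(2/c)^{q/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Put $u=ca$, let $\Omega_0$ be the event on the left, and let $\eta=\P(\Omega_0)-(c-1)^{-r}$. We may assume $\eta>0$.
For $\mathbf y=(y_1,\ldots,y_m)\in\bA^m$, fix a set $D_{\mathbf y}\in\D$ containing $y_1,\ldots,y_m$, and put
$D_{\mathbf y}=\varnothing$ if there is none. The weights
\[
  g_{\mathbf y}=2(4u)^{-m}\xi_{y_1}\cdots\xi_{y_m}
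\]
are non-negative and non-decreasing in $\xi$, and their sum is $2(K/(4u))^m$.

Fix a realization in $\Omega_0$ and a set $D\in\D$ with $\xi(D)\ge4u$. Draw $y_1,\ldots,y_m$ independently from
$\xi(\cdot\cap D)/\xi(D)$. Then $D_{\mathbf y}$ contains the whole sample. Since
$\bS_\D(2m)\le\bS_\A(2m)^2\le(2001\e)^{2V}$, the bound in \eqref{eq:VC} is less than $1/2$ for $t=1/2$. So
$\xi(D_{\mathbf y})\ge\xi(D)/2\ge2u$ with probability at least $1/2$, whence
\[
  \sum_{\mathbf y}g_{\mathbf y}\1\{\xi(D_{\mathbf y})\ge2u\}\ge1\qquad\text{on }\Omega_0.
\]
If $U$ is a deterministic set with $\lambda(U)\le a$, then $\P(\xi(U)>u)\le(c-1)^{-r}$ by (ii). Therefore
\begin{equation}
\label{eq:onestep}
  \sum_{\mathbf y}\E\big[g_{\mathbf y}\1\{\xi(D_{\mathbf y}\setminus U)\ge u\}\big]
  \ge\P\big(\Omega_0\cap\{\xi(U)\le u\}\big)\ge\eta.
\end{equation}

Given $\mathbf y_1,\ldots,\mathbf y_j\in\bA^m$, let $U_0=\varnothing$ and
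$U_i=D_{\mathbf y_1}\cup\cdots\cup D_{\mathbf y_i}$. By (i), $\lambda(U_i)\le a$. We apply \eqref{eq:onestep} to the sums
over $\mathbf y_j,\ldots,\mathbf y_1$, in that order, and then use association:
\[
  \eta^j\le\sum_{\mathbf y_1,\ldots,\mathbf y_j}\prod_{i=1}^j
  \E\big[g_{\mathbf y_i}\1\{\xi(U_i\setminus U_{i-1})\ge u\}\big]
  \le\sum_{\mathbf y_1,\ldots,\mathbf y_j}\E\big[g_{\mathbf y_1}\cdots g_{\mathbf y_j}\1\{\xi(U_j)\ge ju\}\big].
\]
The event $\{\bx(\bA\setminus U_j)\ge-2aj\}$ is increasing. Its probability is at least $1/2$, because
$\E|\bx(\bA\setminus U_j)|\le M(qj)\le aj$. By association, inserting its indicator in the last expectation costs at
most a factor $2$. On this event, $\xi(U_j)\ge ju$ implies $K-k\ge ju-a-2aj\ge caj/2$. The latter condition no longer
involves $\mathbf y_1,\ldots,\mathbf y_j$, so we can sum the weights:
\[
  \eta^j\le2^{j+1}\E\big[(K/(4u))^{mj}\1\{K-k\ge caj/2\}\big]
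  \le2^{j+1}\big(\|K\|_{2mj}/a\big)^{mj}(2/c)^{qj/2}.
\]
The last step uses the Cauchy--Schwarz and Markov inequalities, together with (iii). Take $j$th roots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constants $c_1,c_2,\ldots$ depend only on $\alpha$. Let $L$ be the least non-negative integer such that
$J:=2^L\ge\ell^{\alpha/(1-\alpha)}$. Then $J\le2\ell^{\alpha/(1-\alpha)}$ and $L\le c_1\ell$. We use \eqref{eq:growth}
only for $s\le J\max(L,\ell,2000)$, which is allowed if $C_\alpha$ is large enough. Put $q_i=(i+1)r$ for $0\le i<L$,
and $q_L=\ell r$. The numbers $t_i:=M(q_i2^i)/2^i$ satisfy
\begin{equation}
\label{eq:ti}
  t_i\le a\,(i+1)^\alpha\,2^{-(1-\alpha)i}\quad(i<L),\qquad t_L\le a\,\ell^\alpha J^{\alpha-1}\le a,
\end{equation}
so that $\sum_{i=0}^Lt_i\le c_2a$.

\emph{Construction of the nets.} For $0\le i\le L$, let $\pi_i$ be the measure given by Lemma~\ref{lem:replication} for
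$(q,j)=(q_i,2^i)$, and let $\varepsilon_i=2^{-i}/32$. Put also $\pi_{-1}=\pi_0$, $\pi_{L+1}=\lambda/k$ and
$\varepsilon_{L+1}=\varepsilon_L\min(1,a/k)$. For $0\le i\le L+1$, we apply \eqref{eq:haussler} to
$(\pi_{i-1}+\pi_i)/2$. This gives a subclass $\mathcal N_i\subseteq\A$ with at most $(60/\varepsilon_i)^V$ members and,
for each $A\in\A$, a set $A_i\in\mathcal N_i$ such that
\[
  \pi_{i-1}(A\triangle A_i)+\pi_i(A\triangle A_i)\le\varepsilon_i .
\]
Since $V\le r$ and $\log(60/\varepsilon_{L+1})\le8+L+\ell$, we have $|\mathcal N_0|\le\e^{c_3r}$ and
$|\mathcal N_i||\mathcal N_{i+1}|\le\e^{c_3q_i}$ for $0\le i\le L$.

\emph{Chaining.} For $0\le i\le L$, we have $\pi_i(A_i\triangle A_{i+1})\le\varepsilon_i+\varepsilon_{i+1}\le2^{-i}/16$.
Lemma~\ref{lem:replication}, applied to $A_{i+1}\setminus A_i$ and to $A_i\setminus A_{i+1}$, gives
\[
  \|\bx(A_{i+1})-\bx(A_i)\|_{q_i}\le8t_i .
\]
Moreover, $\|\bx(A_0)\|_r\le M(r)\le a$. By Markov's inequality and a union bound, outside an event of probability at
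most $\e^{-4r}+\sum_{i=0}^L\e^{-4q_i}\le4\e^{-4r}$,
\begin{equation}
\label{eq:chain}
  \max_{A\in\A}|\bx(A_{L+1})|\le\e^{c_3+4}\Big(a+8\sum_{i=0}^Lt_i\Big)\le c_4a .
\end{equation}

\emph{The remainder.} Let $\D$ consist of the sets $A\setminus A_{L+1}$ and $A_{L+1}\setminus A$ for $A\in\A$. We apply
Lemma~\ref{lem:small} with $j=J$ and $q=\ell r$. Condition (i) holds because $k\varepsilon_{L+1}\le a/J$, condition
(ii) by Lemma~\ref{lem:domination}, and condition (iii) by~\eqref{eq:ti}. Since $m\le1000r$, \eqref{eq:growth} gives
$\|K\|_{2mJ}\le k+2000aJ$, and so $(\|K\|_{2mJ}/a)^m\le\e^{c_5\ell r}$. For $c=c_6$ large enough,
\[
  \P\Big(\max_{D\in\D}\xi(D)\ge4c_6a\Big)\le(c_6-1)^{-r}+4\,\e^{c_5\ell r}(2/c_6)^{\ell r/2}\le2\e^{-4r}.
\]
Outside this event, $|\bx(A)-\bx(A_{L+1})|\le\max_{D\in\D}\xi(D)+\max_{D\in\D}\lambda(D)\le(4c_6+1)a$ for all $A\in\A$.
Together with \eqref{eq:chain}, this shows that $\P(Z>(c_4+4c_6+1)a)\le6\e^{-4r}\le\e^{-r}$.
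\end{proof}

The two statements announced in the introduction follow.

\begin{corollary}[From Bernstein's inequality to the VC inequality]
\label{cor:bernstein}
Let $\xi$ be associated, let $K$ satisfy \eqref{eq:bernstein}, and let $\A$ have VC dimension at most $V$. Let
$\delta\in(0,1)$ and $r=V+\log(1/\delta)$. With probability at least $1-\delta$,
\[
  Z\le C\Big(\sqrt{vr}+br\log\Big(\e+\frac{k}{br}\Big)\Big)\le C\big(\sqrt{vr}+\sqrt{bkr}+br\big).
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:bernstein}]
Let $\ell_0=\log(\e+k/(br))$ and $a=C_0\big(\sqrt{vr}+\sqrt{C_{1/2}}\,br\ell_0\big)$. As $a\ge br$, we have
$\ell\le\ell_0$. For $1\le s\le C_{1/2}\ell^2$, \eqref{eq:bernmom} then gives $M(sr)\le a\sqrt s$, and
Theorem~\ref{thm:main} applies with $\alpha=1/2$. The second inequality follows from $\log(\e+t)\le1+\sqrt t$.
\end{proof}

\begin{corollary}[Equivalence of moments]
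\label{cor:moments}
Let $\xi$ be associated, let $\A$ have VC dimension at most $V$, and let $r\ge V$ be such that $0<M(r)<\infty$. If
$M(sr)\le\kappa s^\alpha M(r)$ for all $s\ge1$, where $\kappa\ge1$ and $\alpha\in(0,1)$, then
\[
  \|Z\|_r\le2C_\alpha\kappa\,\|K-k\|_r .
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
Let $a=\kappa M(r)$ and $t\ge1$. Theorem~\ref{thm:main}, with $(r,a)$ replaced by $(tr,ta)$, gives
$\P(Z>C_\alpha ta)\le\e^{-tr}$. So $Z/(C_\alpha a)$ is stochastically smaller than $1+T/r$, where $T$ is a unit
exponential variable, and $\|T\|_r\le r$.
\end{proof}

\section{Working with the variance of the total count}
\label{sec:variance}

We now assume only that $\sigma^2:=\Var K\in(0,\infty)$. The effective sample size becomes
\[
  N:=k^2/\sigma^2 .
\]
The idea is to replace the set at which the supremum is attained by a function that depends on the data in a Lipschitz
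way. Association then bounds its covariance with the data. The construction, subsampling followed by exponential
weights, is that of the stable learning algorithm of \citet{DaganFeldman2020}. We combine it with the one-inclusion
predictor of \citet{HLW1994} to obtain small constants; see Appendix~\ref{app:selection}. For $x\in\R^{\bA}$, write
$x(A)=\sum_{y\in A}x_y$ and $|x|_1=\sum_y|x_y|$.

\begin{lemma}[Stable selection]
\label{lem:selection}
For all $\beta,\gamma>0$, there is a map $\phi:\R^{\bA}\to[0,1]^{\bA}$ such that, for all $x,x'\in\R^{\bA}$ and
$y\in\bA$,
\begin{align*}
  |\phi_y(x)-\phi_y(x')|&\le(\gamma+\beta/8)\,|x-x'|_1,\\
  \max_{A\in\A}x(A)&\le\sum_yx_y\phi_y(x)+\frac V\gamma+\frac V\beta\big[1+\log(1+\gamma|x|_1/V)\big].
\end{align*}
\end{lemma}

\begin{theorem}
\label{thm:variance}
Let $\xi$ be associated, with $\sigma^2\in(0,\infty)$, and let $\A$ have VC dimension at most $V$. The one-sided
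deviations $Z^\pm=\sup_{A\in\A}\pm(\xi(A)-\lambda(A))$ satisfy
\[
  \E Z^\pm\le\Gamma:=\sigma\sqrt V\left(2+\sqrt{\tfrac12+\tfrac12\log\big(1+2\sqrt{N/V}\big)}\right).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Let $\phi$ be as in Lemma~\ref{lem:selection} and let $\rho=\gamma+\beta/8$. The function
$x\mapsto\rho\,x(\bA)-\phi_y(x)$ is non-decreasing. By association,
\[
  \sum_y\E\big[\bx_y\phi_y(\bx)\big]\le\rho\sum_y\Cov(\xi_y,K)=\rho\sigma^2.
\]
Since $\E|\bx|_1\le2k$, Lemma~\ref{lem:selection} and Jensen's inequality give
\[
  \E Z^+\le\gamma\sigma^2+\frac V\gamma+\frac{\beta\sigma^2}8+\frac H\beta,\qquad H=V\big[1+\log(1+2\gamma k/V)\big].
\]
With $\gamma=\sqrt V/\sigma$ and $\beta=\sqrt{8H}/\sigma$, the right-hand side equals
$\sigma(2\sqrt V+\sqrt{H/2})=\Gamma$. For $Z^-$, replace $\bx$ by $-\bx$.
\end{proof}

Concentration around the mean is inherited from $K$ without any loss in the constants.

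\begin{corollary}
\label{cor:explicit}
Under the conditions of Theorem~\ref{thm:variance}, for every $\delta\in(0,1)$, we have
$Z\le\Gamma+\sigma\sqrt{2/\delta}$ with probability at least $1-\delta$. If $K$ also satisfies \eqref{eq:bernstein},
then, with probability at least $1-\delta$,
\begin{equation}
\label{eq:explicit}
  Z\le\Gamma+\sqrt{2v\log(2/\delta)}+b\log(2/\delta).
\end{equation}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Lemma~\ref{lem:domination} applies to $Z^+=\max_A\bx(A)$ and to $-Z^-=\min_A\bx(A)$. Hence $Z^\pm-\E Z^\pm$ have variance
at most $\sigma^2$, and they obey the bound \eqref{eq:bernstein} whenever $K-k$ does. Apply Chebyshev's or Bernstein's
inequality at level $\delta/2$ to each of them, and note that $Z=\max(Z^+,Z^-)$.
\end{proof}

\section{Comparisons and examples}
\label{sec:comparison}

In terms of relative errors, and with $r=V+\log(1/\delta)$, the results read as follows.
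\begin{itemize}
\item Corollary~\ref{cor:bernstein} (using the tails of $K$): if \eqref{eq:bernstein} holds with $v=bk$ and $k\ge br$,
then, with probability at least $1-\delta$,
\begin{equation}
\label{eq:first}
  Z/k\le C\sqrt{br/k}.
\end{equation}
\item Corollary~\ref{cor:explicit} (using only the variance of $K$): with probability at least $1-\delta$,
\begin{equation}
\label{eq:second}
  Z/k\le\sqrt{V/N}\left(2+\sqrt{\tfrac12+\tfrac12\log\big(1+2\sqrt{N/V}\big)}\right)+\sqrt{2/(N\delta)}.
\end{equation}
\end{itemize}

The order of \eqref{eq:first} cannot be improved. Let $\bA$ have $V$ points, let $\A$ consist of all its subsets, and
let the $\xi_y/b$ be independent Poisson variables with mean $k/(bV)\ge1$. Then $\E Z\ge\frac12\sum_y\E|\bx_y|$, which
is of order $\sqrt{bkV}$, while $Z\ge|K-k|$ accounts for the term in $\delta$. The inequality $Z\ge|K-k|$, valid
whenever $\bA\in\A$, also shows that concentration of $K$ is necessary for any such bound.

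\emph{Independent samples.} The model behind \eqref{eq:iid} can be written as $\xi=\sum_iI_i\delta_{Y_i}$, where the
$I_i$ are Bernoulli variables with mean $p$, the marks $Y_i$ follow the conditional law on $\bA$, and all these variables
are independent. We condition on the marks rather than on the count. Then $\xi$ is associated and $K$ is binomial, so our
bounds apply to $\xi-p\sum_i\delta_{Y_i}$. By classical VC theory, the remaining term $p\sum_i\delta_{Y_i}-\lambda$ is
uniformly of order $p\sqrt{nr}=\sqrt{pkr}$. This recovers \eqref{eq:iid}. As $p\to0$ with $k$ fixed, that term vanishes
and $\xi$ becomes a Poisson process. Table~\ref{tab:comp} compares \eqref{eq:LSS} and \eqref{eq:explicit} in this limit.
Allowing for dependence does not make the constants worse: the coefficient of $\sqrt{kV\log k}$ drops from $\sqrt2$ to
$1/2$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
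$(V,k)$ & $(1,10^2)$ & $(1,10^4)$ & $(10,10^4)$ & $(10,10^6)$\\
\hline
Bound \eqref{eq:LSS} & 9.1 & 9.9 & 19.4 & 22.4\\
Bound \eqref{eq:explicit} & 6.9 & 7.0 & 14.7 & 15.7\\
\hline
\end{tabular}
\caption{Bounds on $Z/\sqrt k$ for a Poisson process ($\sigma^2=v=k$, $b=1/3$), with $\delta=10^{-2}$.}
\label{tab:comp}
\end{table}

\emph{Max-stable fields.} In \eqref{eq:exceed}, let $(W_i)$ be max-stable with identical margins, $p=\P(W_i>u)$ and tail
dependence coefficients $\chi_{ij}\in[0,1]$. The covariance of two exceedance indicators is
$(1-p)^{2-\chi_{ij}}-(1-p)^2\le p\chi_{ij}$. Hence
\[
  N\ge np/\bar\chi,\qquad\bar\chi=\frac1n\sum_{i,j}\chi_{ij}.
\]
By \eqref{eq:second}, $Z/k\to0$ in probability for every VC class and every design $(z_i)$ as soon as
$np/\bar\chi\to\infty$. Only bivariate coefficients are involved, and they need not be summable.

\emph{Gaussian fields.} Let the $W_i$ be jointly Gaussian and standardized, with non-negative correlations, and let $b$
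be the largest eigenvalue of the correlation matrix. By \citet[Theorem~1]{Chen2015},
$\E\prod_if_i(W_i)\le\prod_i\|f_i(W_i)\|_b$ for non-negative $f_i$. It follows that
$\log\E\,\e^{\theta K}\le(k/b)(\e^{b\theta}-1)$ for all real $\theta$. So \eqref{eq:bernstein} holds with $v=bk$, and
\eqref{eq:first} applies with effective sample size $np/b$.

\emph{Pairwise conditions do not suffice.} Association cannot be weakened to non-negative correlations, nor replaced by
pairwise independence. Let $\bA$ be the affine plane over the field with $h$ elements, $h$ prime, and let $\A$ be its
$h(h+1)$ lines, so that $V=2$. Select at most one line, each with probability $(h+1)^{-2}$. Give its points independent
Poisson masses with mean $k_0/h$, and give mass zero to all other points. A point lies on $h+1$ lines and two points lie
on exactly one, so the $\xi_y$ are pairwise independent. As $h\to\infty$, $K$ converges, with all its moments, to a
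Poisson variable with mean $k_0$. Yet $Z\ge K-k_0/(h+1)$, which is of order $k_0$ instead of $\sqrt{k_0}$.

\appendix
\gdef\thesection{\Alph{section}}

\section{Proof of Lemma~\ref{lem:selection}}
\label{app:selection}

\begin{proof}[Proof of Lemma~\ref{lem:selection}]
The one-inclusion graph of a set $S\subseteq\bA$ has the traces $A\cap S$, $A\in\A$, as vertices. Two traces are
adjacent if they differ in exactly one point. By \citet{HLW1994}, its edges can be oriented so that every out-degree is
at most $V$. Fix such an orientation for each $S$.

For a trace $T$ on $S$, define $R(S,T)\subseteq\bA$ as follows. On $S$, it agrees with $T$. At a point $y\notin S$, it
agrees with the unique trace on $S\cup\{y\}$ that extends $T$ or, if there are two, with the head of the edge joining
them. Fix $A\in\A$, and let $e_y(S)$ be the indicator that $A$ and $R(S\setminus\{y\},A\cap S\setminus\{y\})$ disagree at
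$y$. Each $y\in S$ with $e_y(S)=1$ corresponds to an edge leaving $A\cap S$, so that $\sum_{y\in S}e_y(S)\le V$.

Given $x$, let $S$ contain each point $y$ independently with probability $p_y=\min(1,\gamma|x_y|)$, and write $\E_x$ for
the expectation. The variable $e_y(S)$ is independent of $\{y\in S\}$, and $\gamma|x_y|(1-p_y)\le p_y$. Therefore
\begin{equation}
\label{eq:loo}
  \E_x\big|x(A)-x(R(S,A\cap S))\big|\le\sum_y|x_y|(1-p_y)\E_xe_y(S)
  \le\frac1\gamma\E_x\sum_{y\in S}e_y(S)\le\frac V\gamma .
\end{equation}

Let $n_S$ be the number of traces $T$ on $S$, and define
\[
  F_S(x)=\frac1\beta\log\Big(\frac1{n_S}\sum_T\e^{\beta x(R(S,T))}\Big),\qquad
  \phi^S(x)=\int_0^1\nabla F_S(tx)\,\mathrm dt,\qquad\phi(x)=\E_x\phi^S(x).
\]
The first derivatives of $F_S$ are probabilities. Its second derivatives are $\beta$ times covariances of indicators,
hence at most $\beta/4$ in absolute value. So each coordinate of $\phi^S$ takes values in $[0,1]$ and is
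$(\beta/8)$-Lipschitz for $|\cdot|_1$. The random sets attached to $x$ and $x'$ can be coupled so as to differ with
probability at most $\gamma|x-x'|_1$. This proves the first inequality of the lemma.

Since $F_S(0)=0$, we have, for every $A\in\A$,
\[
  \sum_yx_y\phi^S_y(x)=F_S(x)\ge x(R(S,A\cap S))-\beta^{-1}\log n_S .
\]
By \eqref{eq:sauer} and Jensen's inequality, $\E_x\log n_S\le V[1+\log(1+\gamma|x|_1/V)]$. Taking expectations and
using \eqref{eq:loo} gives the second inequality.
\end{proof}

\section{An inequality for relative deviations}
\label{app:relative}

Under symmetry, the total count even controls each set at the scale of its own expected mass. The next result covers,
for instance, stationary fields on a discrete torus. The class $\A$ need not be symmetric.

\begin{theorem}
\label{thm:relative}
Let $\xi$ be an associated random measure on a finite set $\bA$, whose law is invariant under a transitive group of
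permutations. Let $K$ satisfy \eqref{eq:bernstein} with $v=bk$, and let $\A$ have VC dimension at most $V$. Let $r\ge V$
and $q=r\log(\e+k/(br))$. With probability at least $1-\e^{-r}$,
\[
  |\xi(A)-\lambda(A)|\le C\big(\sqrt{bq\,\lambda(A)}+bq\big)\qquad\text{for all }A\in\A.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:relative}]
The constants $C_1,C_2,\ldots$ are absolute. In Lemma~\ref{lem:replication}, the sets that violate the conclusion form an
invariant family, and each has $\pi$-measure larger than $1/(16j)$. This remains true after averaging $\pi$ over the
group, so we may take $\pi=\lambda/k$, the uniform distribution. If $0<\lambda(D)\le k/16$, we use that lemma with
$j=\lfloor k/(16\lambda(D))\rfloor$. For larger sets, we use Lemma~\ref{lem:domination}. By \eqref{eq:bernmom},
\begin{equation}
\label{eq:local}
  \|\bx(D)\|_q\le C_1\big(\sqrt{bq\,\lambda(D)}+bq\big),\qquad D\subseteq\bA.
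\end{equation}

Now put $a=C_2bq$ and $j=\lceil k/a\rceil$, so that $k\le aj$. For $C_2\ge1$ large enough, condition (ii) of
Lemma~\ref{lem:small} follows from \eqref{eq:local} and $r\le q$, and condition (iii) follows from \eqref{eq:bernmom}.
By \eqref{eq:haussler} with $\varepsilon=j^{-2}$, there is a subclass $\mathcal N$ with at most $(30j^2)^V$ members such
that each $A\in\A$ has an $A'\in\mathcal N$ with $\lambda(A\triangle A')\le k/j^2\le a/j$. Thus (i) holds for the class
$\D$ of the sets $A\setminus A'$ and $A'\setminus A$.

By \eqref{eq:bernmom}, $\|K\|_{2mj}\le C_3aj$. Since $j\le1+k/(br)$, both $|\mathcal N|$ and $(\|K\|_{2mj}/a)^m$ are at
most $\e^{C_4q}$. Lemma~\ref{lem:small}, with a large absolute constant $c$, shows that
$\max_{A\in\A}|\bx(A)-\bx(A')|\le(4c+1)a$ outside an event of probability at most $2\e^{-4r}$. By \eqref{eq:local} and a
union bound, outside an event of probability at most $\e^{-4q}$,
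\[
  |\bx(A')|\le\e^{C_4+4}C_1\big(\sqrt{bq\,\lambda(A')}+bq\big)\qquad\text{for all }A'\in\mathcal N.
\]
The result follows, because $\lambda(A')\le\lambda(A)+a$ and $3\e^{-4r}\le\e^{-r}$.
\end{proof}

\end{document}
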